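# A Short Proof of the Smooth Evacuation Theorem for Networks with Uniform Path-Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract—** In a smooth evacuation, people leave their starting points at the full outgoing rate and never stop on the way. Kamiyama, Katoh and Takizawa showed that a single-sink dynamic network with uniform path-lengths has a smooth evacuation exactly when certain static networks, one for each distance to the sink, are feasible. We give a short, self-contained proof of this theorem. We repeat the given static flows over time and remove the surplus by one minimality argument. The proof uses neither the time-expanded network nor any theorem on network flows.

**Index Terms—** Dynamic network flow, Smooth evacuation, Uniform path-lengths

## I. INTRODUCTION

When an earthquake or a tsunami forces a district to evacuate, queues at intersections are dangerous, and residents cannot be expected to stay at home while the street outside is empty. A planner therefore wants to know whether everyone can set out promptly and reach the refuge without stopping. This question can be posed with the dynamic network flows of Ford and Fulkerson [2], in which each road has a capacity and a transit time.

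Fleischer and Skutella [1] showed that a quickest evacuation needs no waiting at intermediate vertices, but such a flow may hold people back at their sources. Kamiyama, Katoh and Takizawa [6] excluded this as well, and called the resulting flows *smooth evacuations*. They considered single-sink networks with *uniform path-lengths*, where the travel time from a vertex to the sink does not depend on the route. For these networks they characterized the existence of a smooth evacuation by the feasibility of at most one static network per vertex [6, Theorem 1].

Their proof is the only one we know. It builds the time-expanded network and invokes its layered structure, established by Hall, Hippler and Skutella [4] and in [5]. It then deletes holdover arcs, redistributes the supplies, and splits the result into one static problem per time step. Finally it discards the redundant problems, using without proof the fact that lowering supplies preserves feasibility.

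In this paper we relax the equation that defines smoothness to an inequality, so that a vertex may send out too much. The given static flows, repeated unchanged over time, satisfy this inequality, and a minimal solution of the inequality satisfies the equation. No auxiliary network is built, and no static problem beyond those in the statement has to be solved.

The ingredients have precedents. Indexing flow by its arrival time at the sink is the idea behind the layered structure of [4] and [5]; we need only a one-line identity, which we prove. The use of non-increasing departure rates comes from [6], and repeating a static flow over time goes back to [2]. The minimality argument is of a standard kind, akin to turning a preflow into a flow [3]. Our contribution is to combine these ideas into a direct proof.

Section II fixes the notation, Section III states and proves the theorem, and Section IV gives closing remarks.

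## II. PRELIMINARIES

We write $\mathbb{R}_+$ and $\mathbb{Z}_+$ for the nonnegative reals and the nonnegative integers.

### A. Directed graph

Let $D=(V,A)$ be a finite directed graph. The notation $e=uv$ means that $e$ has tail $u$ and head $v$; parallel arcs are allowed. The sets of non-loop arcs leaving and entering $v$ are $\delta^+(v)$ and $\delta^-(v)$. The subgraph induced by $W\subseteq V$ is $D[W]$.

### B. Dynamic network

A *dynamic network* $\mathcal{N}=(D,c,\tau,b,s)$ has capacities $c\colon A\to\mathbb{R}_+$, transit times $\tau\colon A\to\mathbb{Z}_+$, supplies $b\colon V\to\mathbb{R}_+$ and a sink $s$. The sink is reachable from every vertex, is the tail of no arc, and has $b(s)=0$.

A *dynamic flow* is a function $f\colon A\times\mathbb{Z}\to\mathbb{R}_+$ with $f(e,\theta)\le c(e)$ for all $e,\theta$ and $f(e,\theta)=0$ for $\theta<0$. Here $f(e,\theta)$ is the amount entering $e$ at time $\theta$. The net outflow from $v$ at time $\theta$ is

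$$\partial f(v,\theta)=\sum_{e\in\delta^+(v)}f(e,\theta)-\sum_{e\in\delta^-(v)}f(e,\theta-\tau(e)).$$

The *demand constraint* requires that, for some $\Theta\in\mathbb{Z}_+$,

$$\sum_{e\in\delta^-(s)}\ \sum_{\theta=0}^{\Theta-\tau(e)}f(e,\theta)=\sum_{v\in V}b(v).\tag{1}$$

### C. Static network

A *static network* has capacities, supplies and a sink, but no transit times. For a function $x$ on its arcs, put

$$\partial x(v)=\sum_{e\in\delta^+(v)}x(e)-\sum_{e\in\delta^-(v)}x(e).$$

We call $x$ a *feasible flow* if it lies between zero and the capacity on each arc, and $\partial x(v)$ equals the supply of $v$ at each vertex other than the sink. The network is *feasible* if it has such a flow.

## III. SMOOTH EVACUATION

### A. Definitions

For $v\in V-s$, let $c(v)=\sum_{e\in\delta^+(v)}c(e)$. We take $c(v)>0$, as the definition in [6] requires. At each time step, $v$ is to release $c(v)$ units of its own supply, or all that remains if this is less. The amount released at time $\theta\in\mathbb{Z}_+$ is thus

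$$g(v,\theta)=\min\bigl\{c(v),\ \max\{0,\ b(v)-\theta c(v)\}\bigr\}.\tag{2}$$

We use only the following property of $g$.

**(G)** The sequence $g(v,0),g(v,1),\dots$ is nonnegative, non-increasing and eventually zero, and its sum is $b(v)$.

A *smooth evacuation* is a dynamic flow $f$ that satisfies (1) and

$$\partial f(v,\theta)=g(v,\theta)\qquad(v\in V-s,\ \theta\in\mathbb{Z}_+).\tag{3}$$

The network has *uniform path-lengths* if, for each vertex $v$, all paths from $v$ to $s$ have the same total transit time $l_v$. Paths may revisit vertices, which makes no difference when $D$ is acyclic. Putting an arc $e=uv$ in front of a path from $v$ to $s$ gives

$$l_u=\tau(e)+l_v.\tag{4}$$

Section III-C compares these conventions with the text of [6].

Let $0=L_1<\dots<L_k$ be the distinct values of $l_v$, and let $V_{\le i}=\{v\in V: l_v\le L_i\}$. The static network $\mathcal{N}_i$ has graph $D[V_{\le i}]$, capacities inherited from $\mathcal{N}$, sink $s$, and supply $g(v,L_i-l_v)$ at each $v\in V_{\le i}-s$. By (4), its arcs are exactly the arcs $e=uv$ with $l_u\le L_i$. We extend its flows by zero to the other arcs of $D$.

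### B. The characterization

**Theorem 1** (Kamiyama, Katoh and Takizawa [6]). *A dynamic network $\mathcal{N}$ with uniform path-lengths has a smooth evacuation if and only if $\mathcal{N}_1,\dots,\mathcal{N}_k$ are all feasible.*

*Proof:* For a dynamic flow $f$ and $t\in\mathbb{Z}_+$, put $f_t(e)=f(e,t-l_u)$ for each arc $e=uv$. Since $t-l_u=(t-l_v)-\tau(e)$ by (4), we have, term by term,

$$\partial f_t(v)=\partial f(v,t-l_v).\tag{5}$$

*Necessity.* Let $f$ be a smooth evacuation. Then $f_{L_i}$ obeys the capacities and vanishes on every arc $e=uv$ with $l_u>L_i$. By (3) and (5), it is a feasible flow in $\mathcal{N}_i$.

*Sufficiency.* Let $x_i$ be a feasible flow in $\mathcal{N}_i$ for $i=1,\dots,k$. By (G), there is an integer $L_{k+1}>L_k$ such that $g(v,\theta)=0$ whenever $\theta+l_v\ge L_{k+1}$. For $e=uv$, define

$$h(e,\theta)=\begin{cases}x_i(e),&\text{if } L_i\le\theta+l_u<L_{i+1},\ 1\le i\le k,\\ 0,&\text{otherwise.}\end{cases}$$

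If $\theta<0$ in the first case, then $l_u>L_i$ and so $x_i(e)=0$. Hence $h$ is a dynamic flow, and its support is finite. We claim that

$$\partial h(v,\theta)\ge g(v,\theta)\qquad(v\in V-s,\ \theta\in\mathbb{Z}_+).\tag{6}$$

Let $t=\theta+l_v$. If $t\ge L_{k+1}$, then $h_t=0$, and both sides are zero by (5) and the choice of $L_{k+1}$. Otherwise $L_i\le t<L_{i+1}$ for some $i$, and $h_t=x_i$. Since $l_v\le t<L_{i+1}$, we have $l_v\le L_i$. Thus $0\le L_i-l_v\le\theta$, and (5) and (G) give

$$\partial h(v,\theta)=\partial x_i(v)=g(v,L_i-l_v)\ge g(v,\theta).$$

Now consider the functions $f$ with $0\le f\le h$ that satisfy (6) in place of $h$. They form a nonempty compact set in a finite-dimensional space, so we can choose one that minimizes $\sum_{e,\theta}f(e,\theta)$.

Suppose that $\partial f(v,\theta)>g(v,\theta)$ for some $v\ne s$ and $\theta\in\mathbb{Z}_+$. As $g\ge0$, some arc $e=vw\in\delta^+(v)$ has $f(e,\theta)>0$. Decreasing $f(e,\theta)$ by $\varepsilon$ lowers $\partial f(v,\theta)$ by $\varepsilon$, raises $\partial f(w,\theta+\tau(e))$ by $\varepsilon$, and changes no other net outflow. For small $\varepsilon>0$ all constraints still hold, contradicting minimality. Hence $f$ satisfies (3).

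Finally, sum (3) over all $v\in V-s$ and $\theta\in\mathbb{Z}_+$. The terms of arcs not entering $s$ cancel, so the total flow into $s$ is $\sum_{v}b(v)$ by (G). Since $f$ has finite support, (1) holds for large $\Theta$. ∎

For example, take the path $w\to v\to s$ with unit transit times, $c(wv)=1$, $c(vs)=2$, $b(w)=2$ and $b(v)=3$. Then $x_2(vs)=x_3(vs)=2$ and $x_3(wv)=1$. With $L_4=4$, the flow $h$ sends one unit into $wv$ at times $0,1$ and two units into $vs$ at times $0,1,2$. Inequality (6) is strict only at $(v,2)$, and lowering $h(vs,2)$ to $1$ gives a smooth evacuation.

### C. Remarks on the definitions

These two remarks are not needed for the proof.

First, (2) is the release rule described in words in [6, Section IV]. The case formula printed there is off by one time step and releases $b(v)+c(v)$ units in total. It coincides with (2) for the supplies $b(v)+c(v)$. Theorem 1 therefore covers that formula too, provided the demand constraint counts the amount actually released.

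Second, (4) is not an additional restriction. The layered structure used in [6] needs it as well, and the statement becomes false if uniformity is imposed only on simple paths in a graph with cycles. To see this, take arcs $vs$, $vu$ and $uv$ with unit capacities and unit transit times, and let $b(v)=2$ and $b(u)=0$. Each vertex has just one simple path to $s$. Sending one unit along $v\to s$ and the other along $v\to u\to v\to s$ is a smooth evacuation. Yet $\mathcal{N}_2$ would have to carry two units on the single arc $vs$.

## IV. CONCLUSION AND FUTURE WORK

We proved the characterization of smooth evacuations in single-sink networks with uniform path-lengths from one identity and one minimality argument. Since only (G) was used, the proof applies unchanged to any release schedule with that property.

The minimality argument does not use uniform path-lengths. Thus, in any dynamic network of the kind considered here, a finitely supported dynamic flow satisfying (6) yields a smooth evacuation. It would be interesting to find other classes of networks in which such a flow can be written down from a few static flows.
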